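\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\E}{\mathbb E}
\newcommand{\Pe}{P_{\mathrm e}}
\newcommand{\bt}{\succcurlyeq}

\begin{document}

\title{The Wu--Siegel Inequalities Hold for \\
All Binary-Input Memoryless Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
$Z(W^{0^m1^n}) \le 2\Pe(W^{1^m0^n})$ holds for every binary-input memoryless
channel $W$ with uniform input and all integers $m \ge 1$ and $n \ge 2^m$.
Hence the first of these polar bit channels is at least as good as the second
in error probability, Bhattacharyya parameter, and symmetric capacity, and it
stays so when a common prefix and suffix are attached. The threshold $2^m$ is
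optimal. Lin and Wang proved the case of erasure channels and left $011$ versus
$100$ open for general channels. That pair is our case $m=1$. Over erasure
channels, we also extend their criterion from $0^m1^n$ versus $1^m0^n$ to
$0^p1^q$ versus $1^r0^s$, for all positive real $p,q,r,s$.
\end{abstract}

\section{Introduction}

Designing a polar code \cite{Ari09} means ranking its bit channels, and part of
the ranking can be done before the physical channel is known. Changing a $0$ to
a $1$ in the index of a bit never hurts that bit, and neither does changing
$01$ to $10$ \cite{BDO16,Sch16}. Both rules come from channel degradation, and
both favor the bit that is decoded later.

Rules that favor the earlier bit are understood mostly over the binary erasure
channel (BEC). Put $I_0^p(x) = x^{2^p}$ and $I_1^q(x) = 1-(1-x)^{2^q}$. A string
such as $0^p1^q$ acts on the capacity $x$ of a BEC by applying these maps from
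left to right. Write $\alpha \bt \gamma$ if the string $\alpha$ yields at least
as much as $\gamma$ for every $x \in [0,1]$. Wu and Siegel \cite{WuS19}
conjectured that $0^m1^{2^m} \bt 1^m0^{2^m}$. Lin and Wang \cite{LiW23} allowed
real exponents $m,n>0$ and proved
\begin{equation}\label{eq:LW}
 0^m1^n \bt 1^m0^n \iff (1-2^{-2^m})^{2^n} \le 1/2.
\end{equation}
They left open whether an index containing $011$ is, over every channel, better
protected than the same index with $100$ in that place. More rules for BECs are
found in \cite{WaC23,WaD23}.

We show that the erasure assumption can be dropped at no cost in $n$. Below, a
\emph{channel} is a binary-input memoryless channel with uniform input. It need
not be symmetric. Its polar transforms are $W^0=W^-$ and $W^1=W^+$. Its MAP
error probability $\Pe$, symmetric capacity $I$, and Bhattacharyya parameter $Z$
obey the standard bounds
\begin{equation}\label{eq:chain}
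 2\Pe(W) \le 1-I(W) \le Z(W),
\end{equation}
with equality throughout for BECs.

\begin{theorem}[main theorem]\label{thm:main}
For positive integers $m$ and $n$, the following are equivalent.
\begin{itemize}
\item[(a)] $n \ge 2^m$.
\item[(b)] $0^m1^n \bt 1^m0^n$ over BECs.
\item[(c)] For every channel $W$ and all binary strings $\alpha,\gamma$,
possibly empty,
\[ Z(W^{\alpha0^m1^n\gamma}) \le 2\Pe(W^{\alpha1^m0^n\gamma}). \]
\end{itemize}
\end{theorem}

Statement (c) bounds the largest quantity in \eqref{eq:chain} for one bit by the
smallest for the other. It therefore orders the two bits in $\Pe$, $I$, and $Z$
at once. Taking $(m,n)=(1,2)$ answers the question about $011$ and $100$ for all
three measures.

The closest earlier work on general channels is by Yao et al.\ \cite{YLL24}.
Over symmetric channels, they show that $011$ beats $100$ in $Z$, with any
prefix and with a suffix of ones. They also transfer \eqref{eq:LW} to modified
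strings: $0^m1^{2^m-1}$ beats $1^{m-1}0^{2^m}$ in $Z$, and $0^{m-1}1^{2^m+1}$
beats $1^m0^{2^m}$ in $\Pe$. For the unmodified pair, their criterion for $Z$
\cite[Prop.~3.4]{YLL24} asks for $0^m1^{n+1} \bt 1^{m+1}0^n$. At the root
$x\in(0,1)$ of $x=(1-x)^2$, this forces $3\cdot2^nx^{2^m} \ge 1$, and so
$n > 1.38\cdot2^m-2$. Degradation cannot reach $n=2^m$ either once $m\ge3$
(Proposition~\ref{pro:degrade}).

Our second result stays with BECs and frees all four exponents in
\eqref{eq:LW}. Given $x \in (0,1)$, let $x_1 = I_0^p(x)$, $x_2 = I_1^q(x_1)$,
and $x_3 = I_1^r(x)$. Consider the equation
\begin{equation}\label{eq:crit}
 \sigma(x_1)\sigma(x_3) = \sigma(x)\sigma(x_2),
\end{equation}
where $\sigma(x) \coloneqq x\ln x \big/ \bigl((1-x)\ln(1-x)\bigr)$.

\begin{theorem}[four exponents]\label{thm:four}
Let $p,q,r,s$ be positive reals. Then $0^p1^q \bt 1^r0^s$ if and only if one of
the following holds.
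\begin{itemize}
\item $q=r$ and $s \ge p2^r$.
\item $q \ge r2^p$ and $s \ge p$.
\item $r<q<r2^p$ and the comparison holds at the root of \eqref{eq:crit} in
$(0,1)$. In this range the root exists and is unique.
\end{itemize}
\end{theorem}

Section~\ref{sec:square} sets up the channel parameters.
Section~\ref{sec:011} shows the method on $011$ versus $100$, and
Section~\ref{sec:long} adapts it to longer runs. Section~\ref{sec:four} proves
Theorem~\ref{thm:four}. Section~\ref{sec:main} finishes Theorem~\ref{thm:main}
and draws consequences. Neither proof uses \eqref{eq:LW}.

\section{Parameters That Get Squared}\label{sec:square}

Over a BEC, one transform squares the capacity and the other squares the erasure
probability. In this section we write the parameters of any channel as averages
of quantities that behave in the same way.

For a channel with input $X$ and output $Y$, let
\[ D = |P(X{=}0\mid Y)-P(X{=}1\mid Y)|, \quad L=\artanh D. \]
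Then $Z = \E\sqrt{1-D^2}$. Define also
\[ T = \E D = 1-2\Pe, \qquad \eta = \E D^2. \]
Let $D_1,D_2$ be independent copies of $D$. By Bayes' rule, the corresponding
variable of $W^0$ is $D_1D_2$. That of $W^1$ is $|D_1\pm D_2|/(1\pm D_1D_2)$
with conditional probability $(1\pm D_1D_2)/2$. In particular,
\begin{gather*}
 T(W^0)=T(W)^2, \qquad Z(W^1)=Z(W)^2, \\
 T(W^1)=\E\max(D_1,D_2).
\end{gather*}
For integers $k \ge 1$ and real $\omega$, put
\[ \mu_k = \E D^{2k}, \qquad F_\omega = \E[\sech L\cos\omega L], \]
where the last integrand is zero if $L=\infty$. Since
$(1\pm D_1D_2)\sech(L_1\pm L_2) = \sech L_1\sech L_2$, we have
\begin{equation}\label{eq:square}
 \mu_k(W^0)=\mu_k(W)^2, \qquad F_\omega(W^1)=F_\omega(W)^2.
\end{equation}
Moments and Fourier transforms are standard tools of density evolution
\cite{RiU08}, and moment expansions were applied to extremal problems in
\cite{Boc12}. We need the following expansions. Integrals in $\omega$ run over
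$\mathbb R$, and
\begin{gather*}
 z_k = \frac{\binom{2k}{k}}{(2k-1)4^k}, \qquad e_k = \frac1{2k(2k-1)}, \\
 \kappa(\omega) = \frac1{\pi(1+\omega^2)}, \qquad
 \lambda(\omega) = \frac12\sech\frac{\pi\omega}2.
\end{gather*}

\begin{lemma}[expansions]\label{lem:expand}
For every channel,
\begin{gather*}
 1-Z = \sum z_k\mu_k, \qquad I\ln2 = \sum e_k\mu_k, \\
 1-T = \int F_\omega\kappa, \qquad 1-\eta = \int F_\omega\lambda, \\
 (1-I)\ln2 = \int \frac{F_\omega\lambda}{1+\omega^2}.
\end{gather*}
\end{lemma}

Appendix~\ref{pf:expand} contains a proof. Each of $z_k$, $\kappa$, and
$\lambda$ has total mass one. So \eqref{eq:square} and Jensen's inequality give
the familiar bounds
\begin{align}
 1-Z(W^0) &\ge (1-Z(W))^2, \label{eq:Z}\\
 1-T(W^1) &\ge (1-T(W))^2, \label{eq:T}\\
 1-\eta(W^1) &\ge (1-\eta(W))^2. \notag
\end{align}
Every channel has $Z^2 \le 1-\eta$ and $T^2 \le \eta$. Hence, for positive
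integers $p,r$ and with $\eta=\eta(W)$,
\begin{equation}\label{eq:eta}
\begin{aligned}
 Z(W^{0^p})^2 &\le 1-\eta^{2^p}, \\
 T(W^{1^r})^2 &\le 1-(1-\eta)^{2^r}.
\end{aligned}
\end{equation}

The next lemma takes care of suffixes. It is a classical form of the argument
that Renes, Sutter, and Hassani use to align polarized sets
\cite[Props.~3.1 and~3.6]{RSH14}.

\begin{lemma}[suffix]\label{lem:suffix}
If channels $U,V$ satisfy $Z(U) \le 2\Pe(V)$, then
$Z(U^\gamma) \le 2\Pe(V^\gamma)$ for every binary string $\gamma$.
\end{lemma}

\begin{IEEEproof}
The hypothesis reads $Z(U)+T(V) \le 1$. By \eqref{eq:Z},
$1-Z(U^0) \ge T(V)^2 = T(V^0)$. By \eqref{eq:T},
$1-T(V^1) \ge Z(U)^2 = Z(U^1)$. Now induct on the length of $\gamma$.
\end{IEEEproof}

What is still missing is one number to play the part of the BEC's capacity. We
want it to be an average of the $\mu_k$, and its complement to be an average of
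the $F_\omega$. Both $\eta$ and $I$ qualify. A blend of the two balances the
losses on the two sides:
\[ J \coloneqq \theta\eta+(1-\theta)I, \qquad
   \theta \coloneqq 1-\tfrac34\ln2 = 0.480139\ldots \]
By Lemma~\ref{lem:expand},
\begin{equation}\label{eq:J}
 J = \sum\xi_k\mu_k, \qquad 1-J = \int F_\omega\rho,
\end{equation}
where $\xi_1 = \theta+3/8$, $\xi_k = 3e_k/4$ for $k \ge 2$, and
\[ \rho(\omega) = \lambda(\omega)\Bigl(\theta+\frac{3/4}{1+\omega^2}\Bigr). \]
Evaluating \eqref{eq:J} at the perfect and the useless channel shows that $\xi$
and $\rho$ have total mass one. The next lemma, proved in
Appendix~\ref{pf:const}, says that $\xi$ is close to $z$ and $\rho$ is close to
$\kappa$.

\begin{lemma}[four constants]\label{lem:const}
Both $\sum\xi_k^2/z_k$ and $\int\rho^2/\kappa$ are less than $1.521$. Both
$\bigl(\sum\xi_k^{4/3}z_k^{-1/3}\bigr)^3$ and
$\bigl(\int\rho^{4/3}\kappa^{-1/3}\bigr)^3$ are less than $1/\ln2$.
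\end{lemma}

Given $W$ and $m$, we write $M=2^m$ and
\begin{align*}
 R &\coloneqq 1-Z(W^{0^m}) = \sum z_k\mu_k^M, \\
 S &\coloneqq 1-T(W^{1^m}) = \int F_\omega^M\kappa.
\end{align*}
The inequality $Z(W^{0^m1^n}) \le 2\Pe(W^{1^m0^n})$ then becomes
\begin{equation}\label{eq:goal}
 (1-R)^{2^n}+(1-S)^{2^n} \le 1.
\end{equation}
Our task is to show that $R$ and $S$ cannot both be small.

\section{$011$ versus $100$: The Shortest Case}\label{sec:011}

The case $m=1$ already shows the plan. The blend $J$ handles channels of
middling quality, and other estimates handle the two extremes.

\begin{proposition}\label{pro:011}
Inequality \eqref{eq:goal} holds for $(m,n)=(1,2)$.
\end{proposition}

\begin{IEEEproof}
\emph{Middling channels, $1/4 \le \sqrt S \le 1/2$.}
Apply Cauchy--Schwarz to \eqref{eq:J}. Lemma~\ref{lem:const} gives
$J^2 \le 1.521R$ and $(1-J)^2 \le 1.521S$, so $\sqrt R+\sqrt S \ge 0.81$. Write
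$\sqrt S = 0.405-\delta$, where $|\delta| \le 0.155$. With $f(t)=(1-t^2)^4$, the
left side of \eqref{eq:goal} is at most $f(0.405+\delta)+f(0.405-\delta)$.
Expanding this even polynomial and rounding its coefficients up gives
\begin{align*}
 &2(0.4884+0.415\delta^2-1.95\delta^4+0.6\delta^6+\delta^8) \\
 &\qquad \le 0.9768+0.83\delta^2 < 1.
\end{align*}

\emph{Noisy channels, $\sqrt S \ge 1/2$.}
Let $Q$ be the quantile function of $D$. By Cauchy--Schwarz,
\[ 1-S = \E\max(D_1,D_2) = \int_0^1 2tQ(t)\,dt \le \sqrt{4\eta/3}. \]
Put $\tau=(1-S)^4 \le 81/256$. By \eqref{eq:eta},
\[ (1-R)^4 \le (1-\eta^2)^2 \le (1-\tfrac9{16}\tau)^2 \le 1-\tau, \]
where the last step uses $\tau \le 32/81$.

\emph{Clean channels, $\sqrt S \le 1/4$.}
Let $y(W) = \E(1-D^2)^{3/4}$. Then
\begin{align*}
 y &= \int_0^1 \tfrac32t(1-t^2)^{-1/4}P(D\le t)\,dt, \\
 S &= \int_0^1 P(D\le t)^2\,dt.
\end{align*}
Cauchy--Schwarz gives $y^2 \le 9\pi S/16$. Thus
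$y \le v \coloneqq \frac43\sqrt S \le \frac13$. By the binomial series, $1-y$ is
a convex combination of the $\mu_k$, so $1-y(W^0) \ge (1-y)^2$. Hence
\[ (1-R)^{3/2} = Z(W^0)^{3/2} \le y(W^0) \le v(2-v). \]
The function $v(2-v)^4$ increases on $[0,1/3]$ and ends at $625/243<2^{3/2}$.
Therefore
\[ (1-R)^4 \le v^2\bigl(v(2-v)^4\bigr)^{2/3} \le 2v^2 = \tfrac{32}9S. \]
As $S \le 1/16$, this is at most $4S-6S^2 \le 1-(1-S)^4$.
\end{IEEEproof}

\section{A Trade-off Between $0^m$ and $1^m$}\label{sec:long}

A BEC of capacity $x$ has $R=x^M$ and $S=(1-x)^M$. A general channel falls short
of these values by at most a constant factor, however large $M$ is.

\begin{proposition}[trade-off]\label{pro:trade}
For $m \ge 2$ and every channel, $R \ge J^M\ln2$ and $S \ge (1-J)^M\ln2$. In
particular,
\[ R^{1/M}+S^{1/M} \ge (\ln2)^{1/M}. \]
\end{proposition}

\begin{IEEEproof}
Apply to \eqref{eq:J} first Jensen's inequality with exponent $M/4 \ge 1$, then
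H\"older's inequality with exponents $4$ and $4/3$:
\begin{align*}
 J^M &\le \Bigl(\sum\xi_k\mu_k^{M/4}\Bigr)^4
      \le R\Bigl(\sum\xi_k^{4/3}z_k^{-1/3}\Bigr)^3, \\
 (1-J)^M &\le \Bigl(\int|F_\omega|^{M/4}\rho\Bigr)^4
      \le S\Bigl(\int\rho^{4/3}\kappa^{-1/3}\Bigr)^3.
\end{align*}
The second line uses that $M$ is even. Lemma~\ref{lem:const} completes the
proof.
\end{IEEEproof}

The factor $\ln2$ matches the room that \eqref{eq:LW} leaves at $n=2^m$ when $m$
is large. To spend that room we use the following lemma, proved in
Appendix~\ref{pf:curve}.

\begin{lemma}[$A$ and $B$]\label{lem:curve}
Suppose $M \ge 4$, $0<A\le B\le M^2/2$, and $e^{-A}+e^{-B}=1$. Then
$A^{1/M}+B^{1/M} \le 2(\ln2)^{1/M}$.
\end{lemma}

\section{One Test Point for $0^p1^q \bt 1^r0^s$}\label{sec:four}

This section concerns BECs only. Put $(a,b,c,d)=(2^p,2^q,2^r,2^s)$; all four
exceed $1$. The comparison at $x$ reads $x_2 \ge x_3^d$, or
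\[ d \ge \Phi(x) \coloneqq \ln x_2/\ln x_3. \]
So we have to find $\sup\Phi$. The function $\sigma$ decreases from $\infty$ to
$0$ and can serve as a coordinate on $(0,1)$. So can
$u(x) \coloneqq \ln(-\ln x)$. Let $w(\sigma) \coloneqq d\ln\sigma/du$.

\begin{lemma}[$w'$]\label{lem:w}
$w'(\sigma)$ is strictly decreasing.
\end{lemma}

This restates the monotonicity of the function $j$ in \cite[Lemma~6]{LiW23}.
Appendix~\ref{pf:w} gives a proof. Lin and Wang work with infinitesimal
exponents and then integrate. We apply the lemma directly to finite exponents.

\begin{proposition}[one peak]\label{pro:peak}
Equation \eqref{eq:crit} has at most one root in $(0,1)$. If there is none, then
$\Phi$ is strictly monotone. If there is one, then $\Phi$ strictly increases up
to it and strictly decreases after it.
\end{proposition}

\begin{IEEEproof}
Put $x_0=x$, $u_i=u(x_i)$, $v_i=u(1-x_i)$, and $\sigma_i=\sigma(x_i)$.
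Differentiation gives $dv_i=-\sigma_i\,du_i$. The differences $u_1-u_0$,
$v_2-v_1$, and $v_3-v_0$ are constant. With a dot for $d/du_0$, it follows that
\[ \dot u_1=1, \qquad \dot u_2=\sigma_1/\sigma_2, \qquad
   \dot u_3=\sigma_0/\sigma_3. \]
Since $\ln\Phi=u_2-u_3$, the sign of $\dot\Phi$ is that of
$\Delta \coloneqq \ln\bigl(\sigma_1\sigma_3/(\sigma_0\sigma_2)\bigr)$.

At a zero of $\Delta$, let $h=\dot u_2=\dot u_3$. From $x_1<x_0<x_3$ we get
$h>1$ and $\sigma_2>\sigma_3$. By Lemma~\ref{lem:w},
\begin{align*}
 \dot\Delta &= w(h\sigma_2)-hw(\sigma_2)-w(h\sigma_3)+hw(\sigma_3) \\
 &= h\int_{\sigma_3}^{\sigma_2}\bigl(w'(ht)-w'(t)\bigr)\,dt < 0.
\end{align*}
Every zero of $\Delta$ is thus a downward crossing. So there is at most one, and
$\Phi$ peaks there.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:four}]
As $x\to0$, we have $\ln x_2 = a\ln x+\ln b+O(x^a)$ and
$\ln x_3 = \ln x+\ln c-(c-1)x/2+O(x^2)$. Hence
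\begin{equation}\label{eq:at0}
 \Phi(x)-a = \frac{\ln(c^a/b)-a(c-1)x/2+o(x)}{-\ln x_3}.
\end{equation}
As $\delta=1-x\to0$, we have $-\ln x_2=(1-x^a)^b(1+O(\delta^b))$ and
$-\ln x_3=\delta^c(1+O(\delta^c))$. Hence
\begin{equation}\label{eq:at1}
 \Phi(x) = a^b\delta^{b-c}\bigl(1-b(a-1)\delta/2+o(\delta)\bigr).
\end{equation}
By Proposition~\ref{pro:peak}, if $\Phi$ approaches its limit at an endpoint
from below, then $\Phi$ is monotone and that limit is its supremum.

If $b<c$, then $\sup\Phi=\infty$ by \eqref{eq:at1}. If $b=c$, then
$\sup\Phi=a^c$ by \eqref{eq:at1}. If $b\ge c^a$, then $\sup\Phi=a$ by
\eqref{eq:at0}. If $c<b<c^a$, then $\Phi$ has limits $a$ and $0$ but exceeds $a$
near $x=0$. It therefore has an interior maximum, located at the unique root of
\eqref{eq:crit}. Taking binary logarithms gives the stated cases.
\end{IEEEproof}

To recover \eqref{eq:LW}, take $p=r=m$ and let $q$ solve
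$(1-2^{-2^m})^{2^q}=1/2$. At $x=1/2$ we have $x_2=1/2$ and $x_3=1-x_1$. Since
$\sigma(1-x)=1/\sigma(x)$, this point solves \eqref{eq:crit}, and
$\sup\Phi=\Phi(1/2)=2^q$. So $0^m1^n \bt 1^m0^n$ holds for $n=q$, hence for
$n\ge q$, and it fails at $x=1/2$ for $n<q$.

\section{Proof of Theorem~\ref{thm:main} and What Follows from It}
\label{sec:main}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Specializing (c) to BECs gives (b). If $n<M$, then $(1-2^{-M})^{2^n}>1/2$ by
Bernoulli's inequality, and the comparison in (b) fails at $x=1/2$. So (b)
implies (a).

Now assume (a). The prefix $\alpha$ can be absorbed into $W$, and
Lemma~\ref{lem:suffix} supplies the suffix. It remains to prove \eqref{eq:goal}.
Its left side does not increase with $n$, so we take $n=M$. By
Proposition~\ref{pro:011} we may assume $M \ge 4$. Put $N=2^M$.

Suppose \eqref{eq:goal} fails. Then there are $A,B>0$ with $e^{-A}+e^{-B}=1$
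such that
\[ 1-R > e^{-A/N}, \qquad 1-S > e^{-B/N}. \]
In particular $R<A/N$ and $S<B/N$. As $N^{1/M}=2$, Proposition~\ref{pro:trade}
yields
\begin{equation}\label{eq:one}
 A^{1/M}+B^{1/M} > 2(\ln2)^{1/M}.
\end{equation}
From \eqref{eq:eta} we get $\eta^M<1-e^{-2A/N}$ and $(1-\eta)^M<1-e^{-2B/N}$, so
\begin{equation}\label{eq:two}
 (1-e^{-2A/N})^{1/M}+(1-e^{-2B/N})^{1/M} > 1.
\end{equation}
We show that \eqref{eq:one} and \eqref{eq:two} are incompatible. Both are
symmetric in $A$ and $B$, so let $A \le B$.

By \eqref{eq:one} and Lemma~\ref{lem:curve}, $B>M^2/2\ge8$. Thus
$A=-\ln(1-e^{-B}) \le 1.001e^{-B}$. The first term of \eqref{eq:two} is at most
$\frac12(2A)^{1/M} \le 0.6e^{-B/M}$. The second is at most $1-e^{-2B/N}/M$.
Using $N \ge 4M$, we obtain
\[ 0.6M > e^{B/M-2B/N} \ge e^{B/(2M)} > e^{M/4} \ge eM/4. \]
This is false, because $e/4>0.67$. Hence \eqref{eq:goal} holds.
\end{IEEEproof}

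We record two corollaries and one limitation.

\begin{corollary}[length eight]
Over every symmetric channel, the list
\[ 000,\ 001,\ 010,\ 100,\ 011,\ 101,\ 110,\ 111 \]
runs from worst to best, ties allowed, in each of $\Pe$, $I$, and $Z$.
\end{corollary}

\begin{IEEEproof}
The middle step is Theorem~\ref{thm:main}. Every other step changes $0$ to $1$
or $01$ to $10$ \cite{BDO16,Sch16}.
\end{IEEEproof}

In the spirit of the transfer results of \cite{YLL24}, the integer cases of
Theorem~\ref{thm:four} extend to all channels if each string gains one digit.

\begin{corollary}[one more digit]
Let $p,q,r,s$ be positive integers with $0^p1^q \bt 1^r0^s$. For every channel
$W$ and all binary strings $\alpha,\gamma$,
\[ Z(W^{\alpha0^p1^{q+1}\gamma}) \le 2\Pe(W^{\alpha1^r0^{s+1}\gamma}). \]
\end{corollary}

\begin{IEEEproof}
Absorb $\alpha$ into $W$. By \eqref{eq:eta}, the sum
$Z(W^{0^p1^{q+1}})+T(W^{1^r0^{s+1}})$ is at most
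$1-I_1^q(I_0^p(\eta))+I_0^s(I_1^r(\eta)) \le 1$. Apply Lemma~\ref{lem:suffix}.
\end{IEEEproof}

\begin{proposition}[no degradation]\label{pro:degrade}
Let $W$ be the binary symmetric channel with $D=\beta\coloneqq\sqrt2-1$. If
$n \le 1.27\cdot2^m-2$, then $W^{1^m0^n}$ is not a degraded version of
$W^{0^m1^n}$. This covers $n=2^m$ for every $m \ge 3$.
\end{proposition}

\begin{IEEEproof}
Note that $(1-\beta)/(1+\beta)=\beta$. The largest value of $D$ for $W^{1^m0^n}$
is therefore
\[ t = \Bigl(\frac{1-\beta^M}{1+\beta^M}\Bigr)^{2^n} \ge 1-2^{n+1}\beta^M, \]
and the largest for $W^{0^m1^n}$ is $(1-t)/(1+t)$. Since $\beta<2^{-1.27}$, the
hypothesis gives $t>1/2>(1-t)/(1+t)$. Degradation averages posteriors, so it
cannot raise the largest value of $D$.
\end{IEEEproof}

\section{Conclusions}

For integer exponents, the single channel BEC$(1/2)$ decides whether $0^m1^n$
beats $1^m0^n$ in $\Pe$, $I$, and $Z$ over all channels. For four independent
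exponents our answer is exact over BECs, and it extends to all channels at the
price of one digit per string. We have not determined when that digit is needed,
nor whether $W^{100}$ is always a degraded version of $W^{011}$.

\begin{thebibliography}{99}
\bibitem{Ari09} E. Ar{\i}kan, ``Channel polarization: A method for constructing
capacity-achieving codes for symmetric binary-input memoryless channels,''
\emph{IEEE Trans. Inf. Theory}, vol.~55, no.~7, pp.~3051--3073, 2009.
\bibitem{BDO16} M. Bardet, V. Dragoi, A. Otmani, and J.-P. Tillich, ``Algebraic
properties of polar codes from a new polynomial formalism,'' in \emph{Proc.
ISIT}, 2016, pp.~230--234.
\bibitem{Sch16} C. Sch\"urch, ``A partial order for the synthesized channels of
a polar code,'' in \emph{Proc. ISIT}, 2016, pp.~220--224.
\bibitem{WuS19} W. Wu and P. H. Siegel, ``Generalized partial orders for polar
code bit-channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~11,
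pp.~7114--7130, 2019.
\bibitem{LiW23} T.-C. Lin and H.-P. Wang, ``Optimal self-dual inequalities to
order polarized BECs,'' in \emph{Proc. ISIT}, 2023, arXiv:2304.07664.
\bibitem{WaC23} H.-P. Wang and C.-W. Chin, ``Density devolution for ordering
synthetic channels,'' in \emph{Proc. ISIT}, 2023, arXiv:2304.07667.
\bibitem{WaD23} H.-P. Wang and V.-F. Dr\u{a}goi, ``Fast methods for ranking
synthetic BECs,'' in \emph{Proc. ISIT}, 2023, arXiv:2304.11781.
\bibitem{YLL24} L. Yao, Z. Liu, Y. Li, H. Zhang, J. Wang, G. Yan, and Z. Ma,
``New partial orders of polar codes for BMSC,'' arXiv:2404.06736, 2024.
\bibitem{RiU08} T. Richardson and R. Urbanke, \emph{Modern Coding Theory}.
Cambridge University Press, 2008.
\bibitem{Boc12} L. Boczkowski, ``Extended extremes of information combining,''
arXiv:1201.6046, 2012.
\bibitem{RSH14} J. M. Renes, D. Sutter, and S. H. Hassani, ``Alignment of
polarized sets,'' arXiv:1411.7925, 2014.
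\end{thebibliography}

\appendices

\section{Proof of Lemma~\ref{lem:expand}}\label{pf:expand}

The two sums are the expectations of the Taylor series of $1-\sqrt{1-D^2}$ and
of $\frac12\sum_\pm(1\pm D)\ln(1\pm D)$.

For the integrals, recall the Fourier transforms
$\int\kappa\cos\omega L = e^{-|L|}$ and $\int\lambda\cos\omega L = \sech L$.
Multiplying by $\sech L$ turns these into $1-D$ and $1-D^2$. Taking expectations
gives the formulas for $1-T$ and $1-\eta$.

Finally, the functions
\[ \int\frac{\lambda\cos\omega L}{1+\omega^2}
   \quad\text{and}\quad \cosh L\,\ln(2\cosh L)-L\sinh L \]
are both bounded solutions of $y-y''=\sech L$ on $\mathbb R$, so they are equal.
Multiplying by $\sech L$ gives $\ln(2\cosh L)-L\tanh L$. This is the entropy of
the posterior in nats, and its expectation is $(1-I)\ln2$.

\section{Proof of Lemma~\ref{lem:const}}\label{pf:const}

\emph{The sums.} Let $t_k=e_k/z_k$. Then $t_1=1$ and $t_{k+1}=2kt_k/(2k+1)$, so
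$t_k$ decreases. Also $\sum_{k\ge2}e_k=\ln2-1/2<0.19315$. Direct evaluation
gives $\sum_{k=2}^6e_kt_k<0.08882$, $\sum_{k\ge7}e_k<0.03994$, and
$t_7=1024/3003<0.341$. Hence $\sum_{k\ge2}e_kt_k<0.1025$. With $\xi_1<0.85514$,
\[ \sum\xi_k^2/z_k < 2\xi_1^2+\tfrac9{16}\cdot0.1025 < 1.521. \]
By H\"older's inequality,
\begin{align*}
 \sum_{k\ge2}\xi_k^{4/3}z_k^{-1/3}
 &= (\tfrac34)^{4/3}\sum_{k\ge2}e_kt_k^{1/3} \\
 &\le \bigl((\tfrac34)^4\cdot0.19315^2\cdot0.1025\bigr)^{1/3},
\end{align*}
which is less than $0.1066$. The term $k=1$ is $(2\xi_1^4)^{1/3}<1.0227$. The
whole sum is less than $1.1293$, and $1.1293^3<1.441<1/\ln2$.

\emph{The integrals.} The function $\pi\lambda^2$ is the logistic density with
characteristic function $L/\sinh L$. Write $\langle\cdot\rangle$ for averages
against it. The Taylor series of $L/\sinh L$ gives
\[ \langle\omega^2\rangle=\tfrac13, \qquad \langle\omega^4\rangle=\tfrac7{15},
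   \qquad \langle\omega^6\rangle=\tfrac{31}{21}. \]
The identity $c/(c^2+\omega^2)=\int_0^\infty e^{-cL}\cos\omega L\,dL$ gives
\begin{align*}
 \Bigl\langle\frac1{1+\omega^2}\Bigr\rangle
   &= \int_0^\infty\frac{Le^{-L}}{\sinh L}\,dL = \frac{\pi^2}{12}, \\
 \int\frac\lambda{1+\omega^2} &= \int_0^\infty e^{-L}\sech L\,dL = \ln2, \\
 \int\frac\lambda{9+\omega^2}
   &= \frac13\int_0^\infty e^{-3L}\sech L\,dL = \frac{1-\ln2}3.
\end{align*}
Now
\[ \frac{\rho^2}\kappa = \pi\lambda^2\Bigl(\theta^2(1+\omega^2)+\frac32\theta
   +\frac{9/16}{1+\omega^2}\Bigr), \]
so $\int\rho^2/\kappa = \frac43\theta^2+\frac32\theta+\frac{3\pi^2}{64}<1.491$.

For the last constant, H\"older's inequality gives
$\bigl(\int\rho^{4/3}\kappa^{-1/3}\bigr)^3 \le C_1C_2^2$, where
\begin{align*}
 C_1 &= \int(9+\omega^2)^2\rho^2/\kappa \\
 &= \frac{4352}{35}\theta^2+\frac{656}5\theta+\frac{39}4+3\pi^2 < 131.02, \\
 C_2 &= \int\frac\rho{9+\omega^2} \\
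 &= \Bigl(\theta-\frac3{32}\Bigr)\frac{1-\ln2}3+\frac3{32}\ln2 < 0.10451.
\end{align*}
Therefore $C_1C_2^2<1.432<1/\ln2$.

\section{Proof of Lemma~\ref{lem:curve}}\label{pf:curve}

On $(0,1)$, define
\[ H(x) = \frac{x-1}{\ln x} = \int_0^1x^t\,dt, \qquad G(x)=H(1-x). \]
The integral shows that $H>0$, $H'>0$, and $H''<0$.

Write $A=\ln(1+e^{-t})$ and $B=\ln(1+e^t)$ with $t \ge 0$, and let
$y=e^{-A} \ge 1/2$. Then $A'=-(1-y)$ and $B'=y$. The derivative of
$A^{1/M}+B^{1/M}$ has the sign of
\[ \psi(t) = t-(1-1/M)\ln(B/A). \]
The derivative of $\ln(B/A)$ is $G(y)+H(y)$. This is concave in $y$ and
symmetric about $1/2$, so it decreases as $t$ grows. Thus $\psi$ is convex with
$\psi(0)=0$, and once it is positive it stays positive.

It follows that $A^{1/M}+B^{1/M}$ is largest at one end of the range. At $t=0$
it equals $2(\ln2)^{1/M}$. At $B=M^2/2$ we have $A \le 1.001e^{-B}$, so it is at
most
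\[ (M^2/2)^{1/M}+1.001e^{-M/2}. \]
Both terms decrease for $M \ge 4$. Their sum is therefore at most
$8^{1/4}+1.001e^{-2}<1.82<2(\ln2)^{1/4} \le 2(\ln2)^{1/M}$.

\section{Proof of Lemma~\ref{lem:w}}\label{pf:w}

With $G$ and $H$ as in Appendix~\ref{pf:curve}, we have $\sigma=G/H$, whose
derivative in $x$ is negative. Since $dx/du=x\ln x$,
\[ w = x\ln x\,\frac{d\ln\sigma}{dx} = 1+\sigma-\frac1H. \]
Let $\nu=-G'/H'$. It is positive and has positive derivative, because $G''$ and
$H''$ are negative. Then
\[ \frac{dw}{d\sigma} = 1-\frac1{G+H\nu}, \qquad
   \frac d{dx}(G+H\nu) = H\nu' > 0. \]
So $dw/d\sigma$ strictly increases with $x$, and hence strictly decreases with
$\sigma$.

\end{document}
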